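# Data Rates for Size-Independent Stabilization of Locally Coupled Linear Systems under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear subsystems placed at points of $\mathbb Z^d$, with bounded finite-range coupling and bounded disturbances, that can be stabilized uniformly by state feedback. Each sensor sees only its own subsystem. It sends packets of fixed size to a common controller over its own acknowledged channel, which suffers Denial-of-Service (DoS) attacks of limited frequency and duration. We ask which bit rates keep all states below a bound that does not grow with the number of subsystems. Eigenvalues do not answer this question: a chain with a Hurwitz matrix may need a positive rate per subsystem.

First, we give a condition on Riccati determinants that is necessary and sufficient except in a boundary case. It requires neither symmetry nor weak coupling. It yields element-wise bit rates in physical coordinates, and a closed-form threshold for spatially invariant networks with identical channels. Second, for connected spatially invariant networks of scalar subsystems, we show that the same threshold holds when the attacker moves its budget within cells of any fixed size, provided that every channel keeps a fixed positive fraction of its transmissions. An example illustrates the results.

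## I. Introduction

Power grids, vehicle strings and irrigation networks are cyber-physical systems built from many coupled units. Their sensors report over digital links that have little bandwidth and are easy to jam. A security guarantee for such a system is useful only if it survives when more units are added.

The subject of this paper is the bit rate that such a guarantee costs under Denial-of-Service (DoS) attacks. We require one bound on the state of every unit, independent of the size of the network, in the spirit of string stability [1]. No device on the sensor side has access to the whole state, and different links may be attacked at different times.

For a process of fixed dimension, rate limitations are well understood. In [2], [3], the minimum rate is identified as the sum of the logarithms of the unstable eigenvalue moduli. Randomly varying rates are treated in [4]. In [5], the authors consider several sensors and obtain one inequality for each group of sensors, under a structural assumption on the unobservable subspaces. Unbounded noise is added in [6], and further multi-sensor lower bounds appear in [7]. The paper [8] studies rate regions for initially uncoupled subsystems, while [9] estimates the entropy of large networks.

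On the security side, [10] describes DoS by its frequency and duration. This model is combined with a finite bit rate in [11], which is our starting point. Quantized output feedback and nonlinear processes are considered in [12] and [13]. Attacks on interconnected systems and multi-hop networks are analyzed in [14] and [15], without rate limits. We know of no earlier characterization of the rates needed for a size-independent bound, with or without DoS.

Two obstacles prevent a direct use of these results. The modal coordinates used by minimum-rate encoders mix the states of all units, so no sensor can measure them. Moreover, the resulting state bounds depend on the dimension, and this dependence can be unavoidable: a disturbance may grow as it travels through a network whose eigenvalues are all stable. We identify the quantity that replaces the eigenvalues and show that purely local encoders attain it. We then study an attacker who concentrates on links of its choice.

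Section II sets up the problem and states the contribution. Section III treats heterogeneous networks with a known attack level on each link. Section IV treats mobile attacks. Section V contains an example, and Section VI concludes.

**Notation.** Logarithms are to base 2, and $s_+=\max\{s,0\}$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and supremum norms and their induced norms, and $\|\cdot\|_F$ for the Frobenius norm. Distances in $\mathbb Z^d$ are measured in the maximum norm $|\cdot|$. For a set $S$ of subsystems, $|S|$ is its cardinality, $S^c$ its complement, and $\Pi_S$ the projection onto its coordinates. Submatrices are written $X_{SS'}$. The semidefinite order is $\succeq$, and $\lfloor\cdot\rfloor$ acts entrywise. Integrals over the torus $[0,2\pi)^d$ use normalized measure.

## II. Framework

### A. System description

Let $V\subseteq\mathbb Z^d$ be a finite or infinite set of *sites*. Site $i$ has a state of dimension at most $m$ that obeys

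$$\dot x_i=\sum_{j\in V}A_{ij}x_j+B_iu_i+w_i. \tag{1}$$

In stacked form, $\dot x=Ax+Bu+w$. Bounds on the initial state and the disturbance are known, and we normalize them to $\|x(0)\|_\infty\le1$ and $\|w(t)\|_\infty\le1$.

**Assumption 1.** There is $a\ge1$ such that:

1. The entries of $A$ have modulus at most $a$, and $A_{ij}=0$ for $|i-j|>a$.
2. Some matrix $K$ satisfies $\|BK\|_\infty\le a$ and $\|e^{(A+BK)t}\|_\infty\le ae^{-t/a}$ for $t\ge0$.

The second item asks for uniform stabilizability under perfect communication. If $B=I$, it holds with $K=-A-I$ after enlarging $a$.

At every instant $t_k=k\Delta$, the encoder of site $i$ samples $x_i(t_k)$ and attempts to send exactly $R_i$ bits, where $1\le R_i\le\bar R$. In particular, silence is not used as a signal. Successful packets are acknowledged without delay. An encoder uses only its own samples and acknowledgments. One controller, reliably connected to the actuators, computes $u$ causally from the delivered packets. A deterministic choice of encoders and controller is called a *protocol*.

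Put $F=e^{A\Delta}$. Weight each matrix entry linking $i$ and $j$ by $2^{|i-j|}$, and take the supremum of the absolute row and column sums. This norm is submultiplicative, so it is at most some $\Lambda\ge2$ for all $e^{At}$ with $|t|\le\Delta$. Hence

$$\|F\|,\ \|F^{-1}\|,\ \|F\|_\infty\le\Lambda. \tag{2}$$

Moreover, in each row or column of $F$, the entries linking sites at distance at least $\varrho$ have absolute sum at most $\Lambda2^{-\varrho}$. We call this the *decay of $F$*.

The samples satisfy

$$x(t_{k+1})=Fx(t_k)+\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-t)}Bu(t)\,dt+\delta_k,\qquad\|\delta_k\|_\infty\le\Lambda\Delta. \tag{3}$$

Conversely, every sequence with $\|\delta_k\|_\infty\le\Delta/\Lambda$ is produced by the admissible disturbance $w(t)=e^{A(t-t_{k+1})}\delta_k/\Delta$, $t\in[t_k,t_{k+1})$.

### B. Entropy of a set of sites

For a sequence $\xi=(\xi_0,\dots,\xi_L)$ of state vectors, let

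$$\mathcal D\xi=(\xi_0,\ \xi_1-F\xi_0,\ \dots,\ \xi_L-F\xi_{L-1}). \tag{4}$$

This lists the initial state and the disturbances that generate $\xi$. Note that $\|\mathcal D\|\le1+\Lambda$.

For a finite nonempty $S\subseteq V$, let $E_S\succ0$ be the matrix of the form $\|\mathcal D\xi\|^2$ on sequences supported on $S$. Define $P_L(S)$ and the *entropy* $H_L(S)$ by

$$z^TP_L(S)^{-1}z=\min\{\xi^TE_S\xi:\xi_L=z\},\qquad H_L(S)=\tfrac12\log\det P_L(S). \tag{5}$$

Thus $H_L(S)$ measures the uncertainty that can build up in $S$ while all other sensors see nothing.

Put $C_S=F_{S^cS}^TF_{S^cS}$. Minimizing over one time step after another gives the Riccati recursion

$$P_0=I,\qquad P_{k+1}=I+F_{SS}(P_k^{-1}+C_S)^{-1}F_{SS}^T. \tag{6}$$

Without the support constraint, the minimum of $\|\mathcal D\xi\|^2$ subject to $\xi_L=z$ is $z^TG_L^{-1}z$, where

$$G_L=\sum_{k=0}^LF^k(F^k)^T. \tag{7}$$

**Lemma 1.**

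(a) If $Q,X\succ0$ and $Q\succeq\Psi^TX^{-1}\Psi$, then $\det(Q+s\Psi^T\Psi)\le\det Q\,\det(I+sX)$ for $s\ge0$.

(b) Let $G\succ0$ be bounded with bounded inverse, and let $Y$ be an orthogonal projection of finite rank. The compression $G|_Y$ of $G$ to the range of $Y$ satisfies $\log\det G|_Y\ge\operatorname{tr}(Y\log G)$.

(c) $0\le H_{k+l}(S)\le H_k(S)+H_l(S)$.

*Proof.* (a) The hypothesis says that $\|X^{-1/2}\Psi Q^{-1/2}\|\le1$, so $\Psi Q^{-1}\Psi^T\preceq X$. Now use $\det(Q+s\Psi^T\Psi)=\det Q\,\det(I+s\Psi Q^{-1}\Psi^T)$.

(b) Sum Jensen's inequality $\log(v^TGv)\ge v^T(\log G)v$ over an orthonormal eigenbasis of $G|_Y$.

(c) The map in (6) is monotone and $P_1\succeq P_0$, so $P_k$ is nondecreasing. Hence the ratio

$$\frac{\det P_{k+1}}{\det P_k}=\frac{\det(P_k^{-1}+C_S+F_{SS}^TF_{SS})}{\det(I+P_kC_S)}$$

is nonincreasing. So $H_k(S)$ is nondecreasing and concave in $k$, with $H_0(S)=0$. ∎

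### C. Time-constrained DoS

We apply the model of [10] to each channel. An attack is a sequence of disjoint intervals $\{h_n\}\cup[h_n,h_n+\tau_n)$, during which attempts fail. For channel $i$, let $n_i(\tau,t)$ count the intervals that start in $[\tau,t]$, and let $|\Xi_i(\tau,t)|$ be the time under attack in $[\tau,t]$. The following bounds hold for all $i$ and $t\ge\tau\ge0$, with common constants $\eta,\kappa\ge0$.

**Assumption 2** (DoS frequency). With $0<\tau_{D,i}\le\bar\tau$,

$$n_i(\tau,t)\le\eta+(t-\tau)/\tau_{D,i}. \tag{8}$$

**Assumption 3** (DoS duration). With $T_i>1$,

$$|\Xi_i(\tau,t)|\le\kappa+(t-\tau)/T_i. \tag{9}$$

Define the *attack level*, the *throughput* and the *burst size* by

$$\rho_i=\frac1{T_i}+\frac{\Delta}{\tau_{D,i}},\qquad r_i=R_i(1-\rho_i),\qquad\beta=1+\eta+\frac\kappa\Delta. \tag{10}$$

We assume $\rho_i<1$ throughout.

**Lemma 2.**

(a) Among any $k$ consecutive attempts on channel $i$, at least $(1-\rho_i)k-\beta$ succeed.

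(b) For $(\eta_0,\kappa_0)=(3,4\bar\tau+2\Delta)$, there is an admissible attack under which at most $(1-\rho_i)k+1+\bar\tau/\Delta$ of the first $k$ attempts succeed, for every $k$.

*Proof.* See the Appendix. ∎

A protocol *achieves the bound $M$* for $(\eta,\kappa)$ if $\sup_t\|x(t)\|_\infty\le M$ for all admissible initial states, disturbances and attacks. It is *stabilizing* if it achieves a finite bound for every $(\eta,\kappa)$. The numbers $d,m,a,\Delta,\bar R,\bar\tau$ are the *structural constants*. They do not include $|V|$.

### D. Literature review

For comparison, we recall the time-invariant bit-rate result of Feng, Cetinkaya, Ishii, Tesi and De Persis.

**Proposition 1** ([11]). Consider a stabilizable finite-dimensional process without disturbance, with a known bound on its initial state. One encoder sees the whole state and uses an acknowledged channel with attack level $\rho<1$. The state can be driven to zero exponentially if each coordinate of every Jordan block with real part $c_r\ge0$ is given

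$$R_r>\frac{c_r\Delta\log e}{1-\rho} \tag{11}$$

bits per attempt. Stable blocks need no bits.

Our proofs use several known ideas. Volume counting is the classical converse argument [2], [3], and inequalities indexed by groups of sensors appear in [5]. Separate encoding by binning goes back to [16], and its modulo form with prediction at the decoder is used in [17]. Ordering sources by price is the greedy method of [18], and shifted grids come from [19]. The frequency integral in Theorem 2 is in the tradition of spatially invariant control [20] and of entropy formulas for algebraic $\mathbb Z^d$-actions [21].

We also use Vaaler's theorem [22]: if a finite real matrix $Z$ has full column rank $n$, then

$$\operatorname{vol}\{z\in\mathbb R^n:\|Zz\|_\infty\le s\}\ge(2s)^n\det(Z^TZ)^{-1/2}.$$

### E. Paper contribution

There are two contributions, both under Assumptions 1–3.

i) Suppose that, for some integer $\ell\ge1$ and some $\varepsilon>0$,

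$$H_\ell(S)\le\ell\sum_{i\in S}(r_i-\varepsilon)\qquad\text{for every finite }S\subseteq V. \tag{12}$$

Then a protocol achieves a bound that depends only on $\ell,\varepsilon,\beta$ and the structural constants. Conversely, any protocol that achieves a bound $M$ for $(\eta_0,\kappa_0)$ forces (12) with $r_i+2\varepsilon$ in place of $r_i$. The horizon $\ell$ then depends only on $M$, $\varepsilon$ and the structural constants.

For spatially invariant networks with identical channels, the criterion becomes

$$\frac1T+\frac\Delta{\tau_D}<1-\frac hR, \tag{13}$$

up to the case of equality. Here $h$ is the unstable growth per sampling period, averaged over spatial frequencies.

ii) For connected spatially invariant networks of scalar sites, (13) remains sufficient when $T$ and $\tau_D$ constrain only averages over cells of a fixed size. Individual channels may be attacked up to any fixed level below one, at places and times unknown to the designer.

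## III. Fixed Attack Levels

In Sections III.A–III.C, constants $c$ and $O(\cdot)$ depend only on the structural constants, $\ell$ and $\varepsilon$. The same holds for the threshold implied by "$L$ is large".

### A. Modulo quantizer

Every message in this section has the form

$$\lfloor y/\sigma\rfloor\bmod2^b, \tag{14}$$

where $y$ is one scalar sample. If the controller knows a set of diameter at most $\sigma(2^b-1)$ containing $y$, it recovers $\lfloor y/\sigma\rfloor$ from these $b$ bits. The choice of samples, steps $\sigma$ and lengths $b$ is made offline. The encoders therefore run no predictor and need not know the input.

### B. Control architecture

Time is divided into *frames* of $L$ sampling periods. Within one frame, denote the samples of the stacked state by $x^0,\dots,x^L$. Suppose that the controller knows $x^0$ to within $1$ in the supremum norm. The messages of the frame will determine $\lfloor x^L\rfloor$, which restores this property for the next frame. For the first frame, the estimate $0$ suffices.

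Space is divided by *walls*. For $s=0,\dots,L^2-1$, let $W_s$ consist of the sites having some coordinate $i_l$ with $\lfloor i_l/L^2\rfloor\equiv s\pmod{L^2}$. Each site belongs to at most $d$ walls. The set $V\setminus W_s$ splits into *boxes*, each contained in a cube of side $L^4-L^2$, at mutual distance greater than $L^2$. One wall is used in each frame.

Put $\Gamma=L^{2d+1}$. For large $L$, a box has at most $\Gamma^2/2$ scalar samples per frame. The next lemma decouples the boxes and does not use (12).

**Lemma 3.** Let $L$ be large. After receiving $O(L^2)$ bits from each wall site, the controller knows, for every box $U$, a set $\mathcal C_U$ containing $(x_U^0,\dots,x_U^L)$. The difference $\xi$ of any two points of $\mathcal C_U$ satisfies $\xi^TE_U\xi\le\Gamma^2/4$.

*Proof.* The controller computes the undisturbed response to the applied input, starting from its estimate of $x^0$. Let $\tilde x$ be the deviation of the samples from this response. By (2) and (3),

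$$\|\mathcal D\tilde x\|_\infty\le c,\qquad\|\tilde x\|_\infty\le c\Lambda^L.$$

Each site in the wall $W$ sends all its samples by (14), with $\sigma=1$ and $b=O(L)$. This yields a sequence $\hat x$ supported on $W$ with $\|\Pi_W\tilde x-\hat x\|_\infty\le1$.

Let $U^+$ be the set of sites within distance $L^2/2$ of $U$, so that $|U^+|\le L^{4d}$. Let $U'$ be the union of the other boxes. Then

$$\mathcal D\Pi_U\tilde x+\mathcal D\hat x=\mathcal D\tilde x-\mathcal D(\Pi_W\tilde x-\hat x)-\mathcal D\Pi_{U'}\tilde x.$$

On $U^+$, the first two terms on the right have bounded entries. By the decay of $F$, the third has entries of size at most $c\Lambda^{L+1}2^{-L^2/2}$. Outside $U^+$, the entries of $\mathcal D\Pi_U\tilde x$ have absolute sum at most $c\Gamma^2\Lambda^{L+1}2^{-L^2/2}$. Therefore

$$\|\mathcal D\Pi_U\tilde x+\Pi_{U^+}\mathcal D\hat x\|\le cL^{2d+1/2}\le\Gamma/4. \tag{15}$$

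Take for $\mathcal C_U$ the sequences on $U$ whose deviation from the undisturbed response makes the left side at most $\Gamma/4$. ∎

### C. Coding inside a box

Assume (12). By Lemma 1(c), $r_i\ge\varepsilon$, and we may replace $\ell$ by a multiple so that $\ell\ge2m/\varepsilon$. Let $L$ be a large multiple of $\ell$.

Condition (12) concerns terminal states. We first extend it to whole trajectories observed at a coarse resolution.

**Lemma 4.** For every finite $S$,

$$\tfrac12\log\det(I+L^{-2}E_S^{-1})\le L\sum_{i\in S}(r_i-\varepsilon/2). \tag{16}$$

*Proof.* Put $N=L/\ell$. For $0\le q\le N$, let $E^{(q)}$ be the matrix of the form $\xi^TE_S\xi+\sum_{p=1}^q\|\xi_{p\ell}\|^2$. For $q\ge1$, set

$$e_q(\xi)=\|\xi_{(q-1)\ell}\|^2+\sum_{k=(q-1)\ell}^{q\ell-1}\|\xi_{k+1}-F\xi_k\|^2.$$

By (5),

$$\xi^TE^{(q-1)}\xi\ge e_q(\xi)\ge\xi_{q\ell}^TP_\ell(S)^{-1}\xi_{q\ell}.$$

Lemma 1(a) and $P_\ell(S)\succeq I$ give

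$$\frac{\det E^{(q)}}{\det E^{(q-1)}}\le\det(I+P_\ell(S))\le2^{m|S|}\det P_\ell(S).$$

Next, $\|\xi_k\|^2\le(\ell+1)\Lambda^{2\ell}e_q(\xi)$ for $(q-1)\ell\le k\le q\ell$, and $\sum_qe_q(\xi)\le\xi^TE^{(N)}\xi$. Hence $E^{(N)}\succeq c^{-1}I$ with $c=(\ell+1)^2\Lambda^{2\ell}$. For large $L$,

$$\det(E_S+L^{-2}I)\le(1+cL^{-2})^{m|S|(L+1)}\det E^{(N)}\le2^{m|S|}\det E^{(N)}.$$

The left side of (16) is thus at most $NH_\ell(S)+Nm|S|$. Apply (12) and $m/\ell\le\varepsilon/2$. ∎

A *box code* assigns to each site $i\in U$ messages of the form (14), of fixed total length $b_i$, which together with $\mathcal C_U$ determine $\lfloor x_U^L\rfloor$.

We now give the bits of each site a price and construct a cheap code. Cheap sites report first and at fine resolution. Expensive sites report later and much more coarsely, so that from their point of view the earlier sites are known almost exactly.

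**Lemma 5.** For every box $U$ and every probability vector $(p_i)_{i\in U}$, there is a box code with $b_i\le\Gamma^2$ and

$$\sum_ip_ib_i\le L\sum_ip_i(r_i-\varepsilon/4). \tag{17}$$

*Proof.* Put $\gamma=\varepsilon/(56\bar R)$. Round $p_i+\gamma/|U|$ up to an integer power $\tilde p_i$ of $1+\gamma$. Then $\tilde p_i\ge p_i$ and $\sum_i\tilde p_i\le1+3\gamma$. The rounded prices take $J=O(\log L)$ values $\pi_1<\dots<\pi_J$. Define

$$S_l=\{i\in U:\tilde p_i\ge\pi_l\},\qquad\Theta=(4\Gamma)^{1/\gamma},\qquad\sigma_l=(L\Gamma^2\Theta)^l.$$

*Construction.* Start with $Q=E_U$. In stage $l=1,\dots,J$, visit the scalar samples $v$ of the sites with price $\pi_l$, in any order. Let $s_v=\sqrt{(Q^{-1})_{vv}}$ for the current $Q$.

- If $s_v\le\Theta\sigma_l$, skip the sample.
- Otherwise, send it with step $\sigma_l$ and length $b_v=\lceil\log(2\Gamma s_v/\sigma_l)\rceil$, and add $\sigma_l^{-2}$ to $Q_{vv}$.

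In both cases $(Q^{-1})_{vv}\le\Theta^2\sigma_l^2$ from then on. The construction does not depend on the values of the samples.

*Decoding.* Take two points of $\mathcal C_U$ that agree with all integers recovered so far. Each sent sample contributes at most $1$ to the added part of $Q$, so their difference satisfies

$$\xi^TQ\xi\le\Gamma^2/4+\Gamma^2/2\le\Gamma^2.$$

Hence $|\xi_v|\le\Gamma s_v$, and the next message can be decoded.

After stage $J$, every sample lies in a known set of diameter at most $\Gamma\Theta\sigma_J=2^{O(\log^2L)}$. A final message of $O(\log^2L)$ bits per site, with step $1$, determines $\lfloor x_U^L\rfloor$.

*Length.* Sending $v$ increases $\frac12\log\det Q$ by

$$g_v=\tfrac12\log(1+s_v^2/\sigma_l^2)\ge\log\Theta.$$

Therefore $b_v\le g_v+\log(4\Gamma)\le(1+\gamma)g_v$. Let $g_i$ be the sum of the gains $g_v$ at site $i$.

Consider $Q$ at the start of stage $l$. For any sequence $\xi$ supported on $U$, every sample $v$ outside $S_l$ satisfies $|\xi_v|\le\Theta\sigma_{l-1}(\xi^TQ\xi)^{1/2}$. Since $Q\succeq E_U$,

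$$\|\mathcal D\Pi_{S_l}\xi\|\le\big(1+(1+\Lambda)\Gamma\Theta\sigma_{l-1}\big)(\xi^TQ\xi)^{1/2}\le\frac{\sigma_l}L(\xi^TQ\xi)^{1/2}.$$

All later additions to $Q$ sum to at most $\sigma_l^{-2}\Pi_{S_l}$. Apply Lemma 1(a), with $\Psi$ the restriction to $S_l$, $X=(\sigma_l/L)^2E_{S_l}^{-1}$ and $s=\sigma_l^{-2}$. Together with Lemma 4, this gives

$$\sum_{i\in S_l}g_i\le L\sum_{i\in S_l}(r_i-\varepsilon/2). \tag{18}$$

Multiply (18) by $\pi_l-\pi_{l-1}$, where $\pi_0=0$, and sum over $l$. We obtain $\sum_i\tilde p_ig_i\le L\sum_i\tilde p_i(r_i-\varepsilon/2)$. As $0\le r_i-\varepsilon/2\le\bar R$,

$$\sum_ip_ib_i\le L\sum_ip_i(r_i-\varepsilon/2)+7\gamma\bar RL+O(\log^2L).$$

This implies (17), since $7\gamma\bar R=\varepsilon/8$. Finally, (18) with $l=1$ gives $b_i=O(L^{4d+1})\le\Gamma^2$. ∎

### D. Main result

**Theorem 1.** Consider the network (1) under Assumptions 1–3.

(i) If (12) holds, there is a single protocol that achieves the bound $2^{c_*\beta}$ for every $(\eta,\kappa)$. The constant $c_*$ depends only on $\ell$, $\varepsilon$ and the structural constants.

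(ii) If some protocol achieves a bound $M$ for $(\eta_0,\kappa_0)$, then for every $L\ge1$ and every finite $S$,

$$H_L(S)\le L\sum_{i\in S}r_i+|S|\,(m\log M+c_0), \tag{19}$$

where $c_0$ depends only on the structural constants. For finite $V$ and $S=V$, this holds even if every encoder sees the entire state.

Consequently, let

$$\mu=\lim_{L\to\infty}\ \sup_{0<|S|<\infty}\frac1{|S|}\Big(\frac{H_L(S)}L-\sum_{i\in S}r_i\Big).$$

A stabilizing protocol exists if $\mu<0$, and none exists if $\mu>0$.

*Proof.* (i) *Time sharing.* Fix a box $U$. The codes of Lemma 5 have finitely many length vectors. By the minimax theorem, some convex combination of these vectors is at most $L(r_i-\varepsilon/4)$ in every coordinate. By Carathéodory's theorem, $|U|+1$ codes suffice. Rounding their weights gives a list of $\Gamma^4$ codes whose average length at site $i$ is at most $L(r_i-\varepsilon/4)+1$.

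Use each wall in turn for $\Gamma^4$ frames, during which every box runs through its list. Repeat this schedule periodically. A site lies in the wall in at most a fraction $d/L^2$ of the frames. Its average output per frame is therefore at most

$$L(r_i-\varepsilon/4)+O(1)\le L(r_i-\varepsilon/8).$$

Fix $L$ large enough for all the preceding estimates. From here on, constants may depend on this $L$.

*Transmission.* At the end of a frame, each encoder appends its messages to a first-in first-out queue. Bits leave the queue when acknowledged, and short packets are padded. The controller knows the message lengths and the successes, so it can remove the padding.

During any $k$ consecutive instants, at most $(r_i-\varepsilon/8)k+c$ bits enter the queue. Suppose that an initially empty queue is nonempty after each of $k$ consecutive attempts. Then every success carried $R_i$ queued bits, and Lemma 2(a) gives

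$$r_ik-\bar R\beta\le(r_i-\varepsilon/8)k+c.$$

Thus $k=O(\beta)$. Every message at every site is delivered within $O(\beta)$ attempts.

*Control.* The controller decodes the frames in order. The delay does not affect decoding, because Lemmas 3 and 5 hold for any input known to the controller. At each time, the controller therefore knows to within $1$ a state that is $O(\beta)$ time units old.

Propagating that estimate with the model and the applied input gives $\hat x(t)$ with $\|\hat x(t)-x(t)\|_\infty\le2^{O(\beta)}$. With $u=K\hat x$,

$$\dot x=(A+BK)x+BK(\hat x-x)+w,$$

and Assumption 1 gives the claimed bound.

(ii) Apply the attack of Lemma 2(b) on every channel. Let $n\le m|S|$ be the state dimension of $S$. The minimizer $\xi(z)$ in (5) is linear in $z$. Write $\mathcal D\xi(z)=Zz$, so that $Z^TZ=P_L(S)^{-1}$.

With $s=\min\{1,\Delta/\Lambda\}$, Vaaler's theorem gives

$$\operatorname{vol}\{z:\|Zz\|_\infty\le s\}\ge(2s)^n2^{H_L(S)}.$$

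If $Z$ has infinitely many rows, apply the theorem to increasing finite sets of rows and pass to the limit.

For each such $z$, there are an admissible initial state and disturbance for which $x(t_k)=\xi_k(z)+x^u(t_k)$, $0\le k\le L$. Here $x^u$ is the response to the input alone. Sensors outside $S$ see only $x^u$. By induction on time, the input on $[0,t_L)$ is determined by the packets delivered from $S$.

Hence $x^u(t_L)$ takes at most $2^b$ values, where

$$b=L\sum_{i\in S}r_i+|S|\bar R(1+\bar\tau/\Delta).$$

Since $\|z+x^u_S(t_L)\|_\infty\le M$, all these $z$ lie in at most $2^b$ cubes of side $2M$. Comparing volumes, and using $M\ge1$, proves (19). When $S=V$, the argument uses no restriction on what the encoders see.

Finally, $\sup_S(H_L(S)-L\sum_{i\in S}r_i)/|S|$ is subadditive in $L$ by Lemma 1(c). So $\mu$ exists by Fekete's lemma. If $\mu<0$, then (12) holds for some $\ell$ and $\varepsilon$. Inequality (19) implies $\mu\le0$. ∎

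**Remark 1.** The two parts match uniformly in the size of the network. Indeed, (19) gives (12) for the throughputs $r_i+2\varepsilon$, with $\ell=\lceil(m\log M+c_0)/\varepsilon\rceil$. The sign test therefore also applies to a family of finite networks with common structural constants. One takes the supremum in $\mu$ over the family and asks for a bound common to all its members.

### E. Explicit bit rates

Condition (12) involves all finite sets of sites, but it follows from one inequality per site. Using the matrix logarithm, define

$$h_i(L)=\frac1{2L}\operatorname{tr}\,(\log G_L)_{ii}. \tag{20}$$

**Corollary 1.** Let Assumptions 1–3 hold, and let $L\ge1$ and $\varepsilon>0$.

(a) If $r_i\ge h_i(L)+\varepsilon$ for all $i$, then Theorem 1(i) applies with $\ell=L$.

(b) Let $V$ be finite. If a protocol achieves $M$ for $(\eta_0,\kappa_0)$, even with encoders that see the entire state, then the average of $r_i-h_i(L)$ over $V$ is at least $-(m\log M+c_0)/L$.

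(c) Let $A$ be normal, and let $A_+$ be the positive part of the symmetric matrix $(A+A^T)/2$. Theorem 1(i) applies, with $c_*$ depending only on $\varepsilon$ and the structural constants, if

$$R_i\ge\frac{\operatorname{tr}(A_+)_{ii}\,\Delta\log e+\varepsilon}{1-\rho_i}\qquad\text{for all }i.$$

*Proof.* Dropping the support constraint in (5) gives $P_L(S)^{-1}\succeq(G_L^{-1})_{SS}$. Lemma 1(b), applied to $G_L^{-1}$, yields

$$H_L(S)\le L\sum_{i\in S}h_i(L).$$

This proves (a). Equality holds for $S=V$, so (19) gives (b).

For normal $A$, we have $G_L=\sum_{k=0}^Le^{k\Delta(A+A^T)}$. The spectral theorem gives

$$0\le h_i(L)-\operatorname{tr}(A_+)_{ii}\,\Delta\log e\le\frac{m\log(L+1)}{2L}.$$

Choose $L$ to make the right side at most $\varepsilon/2$, and apply (a). ∎

**Remark 2.** Part (c) is the analogue of (11) in physical coordinates. By (a) and (b), restricting each encoder to its own state costs an arbitrarily small amount of average throughput. For finitely many uncoupled Jordan blocks, letting $L$ grow in (a) recovers (11) for the unstable blocks, summed over the coordinates of each block.

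The network is *spatially invariant* if $V=\mathbb Z^d$, all sites have dimension $m$, and $A_{ij}=A_{i-j}$. Let $\lambda_1(\omega),\dots,\lambda_m(\omega)$ be the eigenvalues of $\hat A(\omega)=\sum_jA_je^{-\mathrm ij\cdot\omega}$, and put

$$h=\Delta\log e\int\sum_{l=1}^m\big(\operatorname{Re}\lambda_l(\omega)\big)_+\,d\omega. \tag{21}$$

**Theorem 2.** Consider a spatially invariant network under Assumptions 1–3, with the same $R$, $T$ and $\tau_D$ on all channels. A stabilizing protocol exists if (13) holds. If the reverse strict inequality holds, no protocol achieves a finite bound for $(\eta_0,\kappa_0)$.

*Proof.* By the Fourier transform, all $h_i(L)$ equal

$$h(L)=\frac1{2L}\int\log\det\sum_{k=0}^Le^{k\Delta\hat A(\omega)}e^{k\Delta\hat A(\omega)^*}\,d\omega.$$

For fixed $\omega$, passing to Jordan form changes the determinant by a factor bounded in $L$. For a block with eigenvalue $\lambda$, the singular values of its exponential at time $k\Delta$ are within polynomial factors of $e^{k\Delta\operatorname{Re}\lambda}$. Bounded convergence thus gives $h(L)\to h$. Sufficiency follows from Corollary 1(a).

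For necessity, fix $L$ and let $S$ run through growing cubes. By the decay of $F$, both $\|F_{SS^c}\|_F^2$ and $\|F_{S^cS}\|_F^2$ are $o(|S|)$. Compare (6) with $G_{k+1}=I+FG_kF^T$. Induction on $k$ gives

$$\|P_L(S)-(G_L)_{SS}\|_F^2=o(|S|).$$

For $n\times n$ matrices $X,X'\succeq I$, we have $|\ln\det X-\ln\det X'|\le\sqrt n\,\|X-X'\|_F$. Lemma 1(b), now applied to $G_L$, therefore gives

$$H_L(S)\ge Lh(L)|S|-o(|S|). \tag{22}$$

By (19), $h(L)\le R(1-\rho)+(m\log M+c_0)/L$. Let $L\to\infty$. ∎

## IV. Mobile Attacks

### A. Attack model

The protocol of Section III uses the attack level of each channel. We now let the attacker decide where to spend its effort.

In this section the network is spatially invariant, $m=1$, and all packets have $R$ bits. We assume that the network is *connected*, meaning that $\{j:A_j\ne0\}$ generates the group $\mathbb Z^d$. Partition $\mathbb Z^d$ into cubes of an arbitrary fixed side $q$, called *cells*.

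**Assumption 4** (Mobile DoS). Every channel satisfies (8) and (9) with parameters $\tau_{D,0}$ and $T_0$ of level $\rho_0<1$. In every cell, the averages of $n_i(\tau,t)$ and $|\Xi_i(\tau,t)|$ over the cell satisfy (8) and (9) with parameters $\tau_D\in[\tau_{D,0},\bar\tau]$ and $T\ge T_0$.

Write $\rho=1/T+\Delta/\tau_D$. Designing each channel for its worst case would require $R(1-\rho_0)>h$. We show that $R(1-\rho)>h$ is enough.

### B. Entropy of irregular sets

For a finite set $S$, let $S^\circ$ be the union of the cells contained in $S$. Put $\Phi=F^{-1}$, and let $\Omega_n$ be the matrix on $\mathbb R^S$ of the form

$$\sum_{k=1}^n\|\Pi_{S^c}\Phi^kz\|^2.$$

This form measures how visible a terminal state $z$ was to the sensors outside $S$ during the last $n$ steps. The next lemma shows that uncertainty can hide, to first order, only in cells lying entirely inside $S$.

**Lemma 6.** For every $\varepsilon>0$ there are $n$ and $L_0$ such that, for all $L\ge L_0$ and all finite $S$,

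$$-\tfrac12\log\det\big((G_L^{-1})_{SS}+\Omega_n\big)\le L\big(h|S^\circ|+\varepsilon|S|\big). \tag{23}$$

*Proof.* Here $o(\cdot)$ refers to $n\to\infty$ and is uniform in $S$ and $L$. Constants $c$ do not depend on $n$.

*Step 1: an almost invariant subspace.* Define $\theta\in(0,1)$ by $\theta^{1/2}(2+\sqrt n\,\Lambda^n)=n^{-1/2}$. Let $Y_k$ project onto the span of the eigenvectors of $\Omega_k$ with eigenvalue at most $\theta^k$. We regard $Y_k$ as an operator on the whole network, vanishing outside $S$.

The ranks of the $Y_k$ are nonincreasing. So for some $0\le k<n$, the ranks of $Y=Y_k$ and $Y'=Y_{k+1}$ differ by at most $|S|/n$.

Let $z$ be a unit vector in the range of $Y'$. Then $\|(I-Y)z\|^2\le\theta$ and $\|\Pi_{S^c}\Phi z\|^2\le\theta^{k+1}$. For $z'=\Pi_S\Phi z$, the triangle inequality gives

$$(z'^T\Omega_kz')^{1/2}\le(1+\sqrt n\,\Lambda^n)\theta^{(k+1)/2}.$$

It follows that $\|(I-Y)\Phi z\|\le n^{-1/2}$. Thus both $\|(I-Y)Y'\|_F^2$ and $\|(I-Y)\Phi Y'\|_F^2$ are at most $|S|/n$. Also

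$$\|Y-Y'\|_F^2=\operatorname{tr}Y-\operatorname{tr}Y'+2\|(I-Y)Y'\|_F^2\le3|S|/n.$$

Therefore $\|(I-Y)\Phi Y\|_F^2\le c|S|/n$.

As a scalar convolution, $\Phi$ is normal. Expanding the traces shows that $\|Y\Phi(I-Y)\|_F=\|(I-Y)\Phi Y\|_F$. Hence

$$\|\Phi Y-Y\Phi\|_F^2\le c|S|/n. \tag{24}$$

*Step 2: the diagonal of $Y$ varies slowly.* Put $y_i=Y_{ii}$ and

$$\hat Y(\omega,\omega')=\sum_{i,j}Y_{ij}e^{-\mathrm i(i\cdot\omega-j\cdot\omega')}.$$

The Fourier transform of $y$ is $\hat y(\vartheta)=\int\hat Y(\omega+\vartheta,\omega)\,d\omega$. With $\phi=e^{-\Delta\hat A}$, define

$$\psi(\omega,\vartheta)=|\phi(\omega+\vartheta)-\phi(\omega)|^2,\qquad\chi_n(\vartheta)=\int\frac{d\omega}{1+n\psi(\omega,\vartheta)}.$$

By the Cauchy–Schwarz inequality,

$$|\hat y(\vartheta)|^2\le\chi_n(\vartheta)\int(1+n\psi)\,|\hat Y(\omega+\vartheta,\omega)|^2\,d\omega.$$

Integrating the last integral over $\vartheta$ gives $\|Y\|_F^2+n\|\Phi Y-Y\Phi\|_F^2$, which is at most $c|S|$ by (24).

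Suppose that $\psi(\cdot,\vartheta)\equiv0$. Then $\hat A(\cdot+\vartheta)-\hat A$ is continuous and takes values in $2\pi\mathrm i\mathbb Z/\Delta$. Its mean is zero, so it vanishes. Connectedness now forces $\vartheta=0$.

For $\vartheta\ne0$, the real-analytic function $\psi(\cdot,\vartheta)$ therefore has a zero set of measure zero, and $\chi_n(\vartheta)$ decreases to $0$. By Dini's theorem, $|1-e^{\mathrm ij\cdot\vartheta}|^2\chi_n(\vartheta)\to0$ uniformly in $\vartheta$, for each fixed $j$. Parseval's identity gives

$$\sum_i(y_i-y_{i+j})^2=o(|S|).$$

Every $i\in S\setminus S^\circ$ has a site $i+j\notin S$ with $|j|<q$, and $y_{i+j}=0$ there. Summing over these finitely many shifts and applying Cauchy–Schwarz, we obtain

$$\|Y-\Pi_{S^\circ}Y\|_F^2=\sum_{i\in S\setminus S^\circ}y_i=o(|S|). \tag{25}$$

*Step 3: the determinant.* On $\mathbb R^S$ we have $\Omega_n\succeq\theta^n(I-Y)$. Taking a Schur complement gives

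$$\det\big((G_L^{-1})_{SS}+\Omega_n\big)\ge\theta^{n|S|}\det G_L^{-1}|_Y.$$

The operator $X=(\log G_L)/(2L)$ satisfies $0\preceq X\preceq cI$ and $X_{ii}=h(L)$. By Lemma 1(b), the left side of (23) is at most

$$L\|X^{1/2}Y\|_F^2+\tfrac n2|S|\log(1/\theta).$$

By (25),

$$\|X^{1/2}Y\|_F\le\sqrt{h(L)|S^\circ|}+o(\sqrt{|S|}).$$

Choose $n$ large and then $L$ large, using $h(L)\to h$. ∎

### C. Stability analysis

**Theorem 3.** Consider a connected spatially invariant network of scalar sites, with $R$ bits per packet, under Assumptions 1 and 4. Fix any cell size, any $\rho_0<1$ and any $(\eta,\kappa)$.

If (13) holds, there is a protocol that achieves a finite bound under all admissible attacks. If the reverse strict inequality holds, and $\eta\ge\eta_0$ and $\kappa\ge\kappa_0$, there is none.

*Proof.* Assumption 4 admits the attack of Lemma 2(b) with parameters $T,\tau_D$ on all channels. The negative statement thus follows as in Theorem 2.

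For the positive statement, put

$$3\varepsilon=\min\{R(1-\rho)-h,\ R(1-\rho_0)\},$$

and take $n$ from Lemma 6. Constants may now depend on all data except $L$ and $S$. Let $L$ be large and $b=\lceil\sqrt L\rceil$.

*Encoding.* Use the $L^2$ walls cyclically, one per frame. Wall messages enter a queue. A site $i$ in a box forms

$$Z_i=\big(\lfloor x_i^L\rfloor,\lfloor x_i^{L-1}\rfloor,\dots,\lfloor x_i^{L-n}\rfloor\big)\in\mathbb Z^{n+1}.$$

Its $l$-th *symbol*, $1\le l\le RL$, consists of the first $b$ binary digits of the fractional part of $\alpha_{i,l}^TZ_i$. The vectors $\alpha_{i,l}\in[0,1]^{n+1}$ are chosen below, separately for each box.

During the next frame, every site first sends $b$ bits from its wall queue, padded if necessary. It then sends as many of its symbols as it can. Failed packets are repeated.

Let $N_i$ be the number of complete symbols delivered by a site in a box. Then $(b-1)N_i$ differs by $O(\sqrt L)$ from the number of bits delivered by that site. The count in Lemma 2(a) is linear in frequency and duration, so it also applies to cell averages. Use the cell bound on $S^\circ$ and the individual bound on $S\setminus S^\circ$. For every subset $S$ of a box, this gives

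$$(b-1)\sum_{i\in S}N_i\ge L\big(h|S^\circ|+2\varepsilon|S|\big). \tag{26}$$

*Counting differences.* Take two points of $\mathcal C_U$ with difference $\xi$. Let $\zeta_k$ be the difference of their integer parts at time $L-k$, for $0\le k\le n$. Let $S$ be the set of sites at which some $\zeta_k$ is nonzero.

We have $\|\mathcal D\xi\|\le\Gamma$ and $\|\zeta_k-\xi_{L-k}\|\le\Gamma$. Consequently,

$$\|G_L^{-1/2}\zeta_0\|\le2\Gamma,\qquad\|\zeta_k-\Phi^k\zeta_0\|\le c\Gamma. \tag{27}$$

Each $\zeta_k$ is supported on $S$. So $\zeta_0^TQ\zeta_0\le c\Gamma^2$, where $Q=(G_L^{-1})_{SS}+\Omega_n$.

Since $\|Q\|\le c$ and $|S|\le\Gamma^2$, the unit cubes centered at these integer vectors lie in an ellipsoid of volume at most $(c\Gamma)^{|S|}\det Q^{-1/2}$. Given $\zeta_0$, there are at most $(c\Gamma)^{n|S|}$ choices of the other $\zeta_k$. By Lemma 6, the number of integer arrays on $S$ satisfying (27) is at most

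$$L^{c|S|}\,2^{L(h|S^\circ|+\varepsilon|S|)}. \tag{28}$$

This collection of arrays does not depend on the frame, the input or the position of $\mathcal C_U$.

*Choosing the vectors.* Draw the $\alpha_{i,l}$ independently and uniformly. If $Z_i\ne Z_i'$ produce the same $l$-th symbol, then $\alpha_{i,l}^T(Z_i-Z_i')$ is within $2^{-b}$ of an integer. This event depends only on the difference and has probability $2^{1-b}$.

Take a union bound over the nonempty $S\subseteq U$, the arrays counted in (28) that are nonzero at every site of $S$, and the at most $(RL+1)^{|S|}$ vectors $(N_i)_{i\in S}$ satisfying (26). The probability that, for some such choice, the event occurs for all $i\in S$ and $l\le N_i$ is at most

$$\sum_{\emptyset\ne S\subseteq U}\big(L^c2^{-\varepsilon L}\big)^{|S|}=\big(1+L^c2^{-\varepsilon L}\big)^{|U|}-1.$$

This is less than $1$ for large $L$, because $|U|\le L^{4d}$. Fix vectors for which no such choice exists. Under every admissible attack, the delivered symbols and $\mathcal C_U$ then determine all $Z_i$, and hence $\lfloor x_U^L\rfloor$.

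*Control.* A wall queue receives $O(L^2)$ bits in every $L^2$ frames and is served at $b$ bits per frame. For large $L$ its delay is bounded, uniformly over the sites. All frames are therefore decoded with bounded delay. The control step in the proof of Theorem 1(i) completes the argument. ∎

**Remark 3.** Unlike the protocol of Theorem 1, this protocol uses upper bounds on $\eta$ and $\kappa$. It does not use the location of the attacks.

**Remark 4.** Neither connectedness nor $\rho_0<1$ can be dropped.

For uncoupled unstable sites and large cells, the attacker can hold one site at level $\rho_0$, and no neighbor has information about that site.

For $\dot x_i=x_{i-1}+x_i+x_{i+1}+u_i+w_i$, the unstable mode $\sin(\pi i/2)$ vanishes on the even sites. Blocking the odd sites forever defeats every $R$, although only half of the channels are attacked.

## V. Numerical Example

Consider the chain

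$$\dot x_i=-10x_i+20x_{i-1}+u_i+w_i,$$

with $\Delta=0.1$ s and attack level $\rho=0.88$. The numbers below are evaluations of the formulas, not simulations.

For $V=\mathbb Z$, we have $\operatorname{Re}\hat A(\omega)=20\cos\omega-10$. Formula (21) gives

$$h=\Big(\frac{\sqrt3}\pi-\frac13\Big)\log e\approx0.3145,\qquad\frac h{1-\rho}\approx2.62.$$

By Theorem 2, three bits per site and attempt suffice, and two do not. Providing every site with the rate of the fastest spatial mode, whose real part is $10$, would take thirteen bits. By Theorem 3, three bits still suffice if the attacker may raise individual channels to level $0.99$ while keeping each cell average at $0.88$.

Now take $V=\{1,\dots,N\}$ with $x_0\equiv0$. Every eigenvalue equals $-10$, so Proposition 1 asks for no bits at all. However, the sampled matrix of this chain is the submatrix $F_{VV}$ of the infinite one. Its recursion (6) for $S=V$ is that of the infinite chain with $C_S$ removed, which can only increase $P_L$. Hence (22) still holds.

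Let $M_N$ be any bound achieved with $R=2$ for $(\eta_0,\kappa_0)$. Then (19) gives, for every $L$,

$$\liminf_{N\to\infty}\log M_N\ge L\big(h(L)-0.24\big)-c_0.$$

Since $h(L)\to h>0.24$, we conclude that $M_N\to\infty$. This remains true when the encoders see the entire state.

## VI. Conclusions

For uniformly stabilizable, locally coupled linear networks with a common controller, we characterized, up to a boundary case, the bit rates that give a size-independent state bound under DoS. Riccati determinants take the place of the unstable eigenvalues, and local modulo encoders attain the limit. In connected spatially invariant scalar networks, the coupling also lets sensors compensate for one another, so that the threshold depends only on the local average of the attack level, as long as each channel's level stays below a fixed $\rho_0<1$.

The case $\mu=0$ is not decided here, and the constants in the state bound are large. It remains to treat mobile attacks on heterogeneous networks, interconnection graphs of exponential growth, and controllers that cannot pool their packets.

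## Appendix

*Proof of Lemma 2.* (a) We use the counting argument of [11]. The $k$ attempts span an interval $[\tau,t]$ of length $(k-1)\Delta$, which meets at most $n_i(\tau,t)+1$ attack intervals. An intersection of length $\lambda$ contains at most $1+\lambda/\Delta$ attempts. The number of failures is thus at most

$$n_i(\tau,t)+1+|\Xi_i(\tau,t)|/\Delta\le\rho_ik+\beta.$$

(b) Omit the index $i$, and put $\nu=\Delta/\tau_D$ and $\theta=1/T$. For $n\ge0$, define

$$k_n=n+\Big\lfloor\frac{n\theta}\nu\Big\rfloor+\Big\lfloor\frac{n(1-\rho)}\nu\Big\rfloor,\qquad a_n=\Big\lfloor\frac{(n+1)\theta}\nu\Big\rfloor-\Big\lfloor\frac{n\theta}\nu\Big\rfloor.$$

Start the $n$-th attack interval at $k_n\Delta$ and give it length $(a_n+2^{-n-1})\Delta$. These intervals are disjoint, and the $n$-th one blocks $a_n+1$ attempts.

Since $n/\nu-2<k_n\le n/\nu$ and $\nu<1$, at most $3+(t-\tau)/\tau_D$ intervals start in $[\tau,t]$. At most one more meets it. Any $j$ consecutive intervals have total length at most $(j\theta/\nu+2)\Delta$. Hence

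$$|\Xi(\tau,t)|\le(t-\tau)/T+4\bar\tau+2\Delta,$$

and the attack is admissible.

The first $k$ attempts all precede $t_{k_j}$ for $j=\lceil(k+1)\nu\rceil$. Exactly $\lfloor j(1-\rho)/\nu\rfloor$ attempts succeed before $t_{k_j}$. This is at most $(1-\rho)k+1+\bar\tau/\Delta$. ∎
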